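\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Local Stabilization of Networked Epidemics by Opinions and Vaccination: A Short Proof and an Exceptional Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Leung, Li, She, and Par\'e that a constant media input locally stabilizes the healthy state of the strongly connected $SIRS$-$V_o$ model, for any strictly feasible vaccination goal at or above a threshold.
We give a short proof, with exponential stability and without symmetric transmission, that needs only one matrix-vector product for each network layer.
It covers every case of the theorem but one, in which the goal equals the threshold and all recovery rates coincide.
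An exact two-node example shows that the theorem can fail in that case.
We prove that stability there is decided by the sign of an explicit coefficient, provided it is nonzero.
\end{abstract}

\section{Introduction}

Whether a vaccine stops an epidemic depends on how many people choose to take it, and this choice responds to public opinion.
The networked $SIRS$-$V_o$ model of \cite{leung} describes the mechanism with three layers, one each for disease transmission, opinion exchange, and imitation of vaccine uptake.
The main result of that work, \cite[Thm.~2]{leung}, concerns a constant media input designed to hold vaccination at a level $v^*$.
It asserts that the resulting healthy state equilibrium is locally asymptotically stable if transmission is symmetric, the required opinions lie in $(0,1)$, and $v^*$ is at least an explicit threshold $v_c$.

The argument in \cite{leung} linearizes the model and estimates the diagonal blocks of the Jacobian separately.
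It draws on a reproduction number criterion, log-majorization of singular values, a feasibility lemma, and a chain of Gershgorin estimates.
We know of no other proof.
The closest later result is \cite[Lemma~1]{casu}, for a related model with permanent vaccine protection.
It bounds the infection block by Weyl's inequality and Rayleigh quotients, for symmetric transmission and vaccination strictly above the threshold.

Our tools are classical.
Testing a matrix on a positive vector is the Collatz--Wielandt argument \cite[Ch.~8]{horn}.
Perron vectors were applied to epidemic stability in \cite{shuai,khanafer}, and to the networked $SIRS$ model without vaccination in \cite{gatti}.
Weighted maxima are standard Lyapunov functions for monotone systems \cite{feyz}.
The quadratic coefficient that governs an epidemic model at its threshold was studied in \cite{vdd,ccs}.

In this work, we keep the block triangular linearization of \cite{leung} and replace all of its estimates with three identities.
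The point is that the two equations defining the controller already certify the opinion and vaccination blocks.
Our contributions, all for strongly connected layers, are:
\begin{enumerate}
\item we give a short proof of \cite[Thm.~2]{leung}, with exponential stability and without symmetry, outside the \emph{critical case} in which $v^*=v_c$ and all recovery rates are equal;
\item we show by a counterexample that the critical case cannot be included in general;
\item we decide the critical case whenever an explicit coefficient $\kappa$ is nonzero; and
\item we prove the vaccination criterion \cite[Thm.~1]{leung} from one scalar differential inequality.
\end{enumerate}
The first item uses only Lemma~\ref{lem:mean} and the Jacobian \eqref{eq:J}, and can be read independently of the others.

Section~\ref{sec:model} recalls the model and the controller.
Section~\ref{sec:main} contains the stability proofs, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:conc} summarizes and notes what is left open.

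\subsection*{Notation}
We write $1_n$ and $0_n$ for the all-ones and zero vectors in $\mathbb{R}^n$.
Inequalities hold entrywise, and $p\gg q$ means that $p_i>q_i$ for every $i$.
A capital letter with a tilde is the diagonal matrix of the corresponding vector, as in $\widetilde S=\mathrm{diag}(s)$.
For a square matrix $N$, put $k[N]=N1_n$, $\widetilde K[N]=\mathrm{diag}(k[N])$, and $L[N]=\widetilde K[N]-N$.
Its spectral radius is $\rho(N)$ and its spectral abscissa is $\alpha(N)$.
It is \emph{Hurwitz} if $\alpha(N)<0$.
A $1\times1$ matrix counts as irreducible if it is nonzero.

\section{Model And Problem Formulation}\label{sec:model}
Each of $n$ nodes has an opinion $o_i$ and susceptible, infected, recovered, and vaccinated fractions $s_i,x_i,r_i,v_i$.
With a constant media input $m$, the model of \cite{leung} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot o&=A(x-o)-2L[A]o+\widetilde M(1_n-o),\label{eq:o}\\
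\dot s&=\widetilde Dv-\widetilde S\big(Bx+H(o)v\big)+\widetilde Wr,\\
\dot x&=\widetilde SBx-\widetilde Gx,\label{eq:x}\\
\dot r&=\widetilde Gx-\widetilde Wr-\widetilde RH(o)v,\\
\dot v&=(\widetilde S+\widetilde R)H(o)v-\widetilde Dv.\label{eq:v}
\end{align}
\end{subequations}
The opinion, transmission, and imitation layers have weight matrices $A$, $B$, and $H(o)=\widetilde O\Delta H+H_{\min}$.
The matrices $\widetilde G=\mathrm{diag}(\gamma)$, $\widetilde W=\mathrm{diag}(\omega)$, and $\widetilde D=\mathrm{diag}(\delta)$ hold the rates of recovery, loss of natural immunity, and loss of vaccine immunity.
The sum $s+x+r+v$ is constant in time.

Let $\gamma_{\min}=\min_i\gamma_i$. The threshold of \cite{leung} is
\begin{equation}\label{eq:vc}
v_c=1-\frac{1}{\rho(\widetilde G^{-1})\rho(B)}=1-\frac{\gamma_{\min}}{\rho(B)}.
\end{equation}
Given a scalar goal $v^*\in(0,1)$, put $s^*=1-v^*$.
The target opinion and the input of \cite{leung} are
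\begin{subequations}\label{eq:design}
\begin{align}
o^*&=\widetilde K[\Delta H]^{-1}\big(\delta/s^*-k[H_{\min}]\big),\\
m^*&=(I-\widetilde O^*)^{-1}(A+2L[A])o^*.
\end{align}
\end{subequations}
We call the goal \emph{strictly feasible} if $0_n\ll o^*\ll1_n$.
The state to be stabilized, in the order $(o,s,x,r,v)$, is
\[
E^*=(o^*,\ s^*1_n,\ 0_n,\ 0_n,\ v^*1_n).
\]
We address two problems:
\begin{enumerate}
\item Show that $E^*$ is an equilibrium when $m=m^*$, and find its linearization.
\item Decide whether $E^*$ is locally asymptotically stable for every strictly feasible $v^*\ge v_c$, as \cite[Thm.~2]{leung} asserts.
\end{enumerate}
The first is treated in Section~\ref{sec:eq}, and the second in Sections~\ref{sec:control}, \ref{sec:crit}, and~\ref{sec:ex}.

\section{Main Results}\label{sec:main}
The following assumptions are in force throughout.

\begin{assumption}\label{as:par}
The matrices $A,B,\Delta H,H_{\min}$ and the vectors $\omega,\delta$ are non-negative.
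Also $\gamma\gg0_n$ and $k[\Delta H]\gg0_n$, so that \eqref{eq:vc} and \eqref{eq:design} make sense.
\end{assumption}

\begin{assumption}\label{as:init}
Initial states are \emph{admissible}: all entries lie in $[0,1]$ and $s+x+r+v=1_n$.
\end{assumption}

\begin{assumption}\label{as:conn}
The three layers are strongly connected, that is, $A$, $B$, and $H(1_n)$ are irreducible.
\end{assumption}

These are the standing hypotheses of \cite{leung}, which also takes $B=B^\top$ and $v_c>0$.
We need neither condition.
Stability and instability always refer to admissible initial states.

We use two textbook results.
The Perron--Frobenius theorem \cite[Thm.~8.4.4]{horn} states that the spectral radius of an irreducible non-negative matrix is a positive, algebraically simple eigenvalue with entrywise positive left and right eigenvectors.
Lyapunov's indirect method \cite[Ch.~4]{khalil} states that an equilibrium of a smooth system with a Hurwitz Jacobian is locally exponentially stable.
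We fix $\phi\gg0_n$ with
\[
B\phi=\rho(B)\phi,\qquad \min_i\phi_i=1 .
\]

\begin{lemma}\label{lem:mean}
Let $N$ be the sum of an irreducible non-negative matrix and a real diagonal matrix, and let $p\gg0_n$.
If $Np\le0_n$ and $Np\ne0_n$, then $N$ is Hurwitz.
\end{lemma}
\begin{proof}
The Perron--Frobenius theorem, applied to $N+\tau I$ with $\tau$ large, gives $w\gg0_n$ with $w^\top N=\alpha(N)w^\top$.
Hence $\alpha(N)=w^\top Np/w^\top p<0$.
\end{proof}

\subsection{Healthy State Equilibrium}\label{sec:eq}
Let $v^*$ be strictly feasible, let $m=m^*$, and put $H^*=H(o^*)$.
This matrix has the same zero pattern as $H(1_n)$, so it is irreducible.
The design equations \eqref{eq:design} say exactly that
\begin{subequations}\label{eq:bal}
\begin{align}
s^*k[H^*]&=\delta,\label{eq:balv}\\
\widetilde M^*(1_n-o^*)&=(A+2L[A])o^*.\label{eq:balo}
\end{align}
\end{subequations}
These are the conditions $\dot v=0_n$ and $\dot o=0_n$ at $E^*$.
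Since $\dot x=\dot r=0_n$ there as well, $E^*$ is an equilibrium.

We eliminate $s=1_n-x-r-v$, so that \eqref{eq:v} becomes
$\dot v=(I-\widetilde X-\widetilde V)H(o)v-\widetilde Dv$.
In the order $(x,o,r,v)$, the Jacobian at $E^*$ is
\begin{equation}\label{eq:J}
J=\begin{bmatrix}
J_x&0&0&0\\
A&J_o&0&0\\
\widetilde G&0&J_r&0\\
-v^*\widetilde K[H^*]&s^*v^*\widetilde K[\Delta H]&0&J_v
\end{bmatrix},
\end{equation}
where
\begin{align*}
J_x&=s^*B-\widetilde G,\\
J_o&=-(A+2L[A])-\widetilde M^*,\\
J_r&=-\widetilde W-v^*\widetilde K[H^*],\\
J_v&=s^*H^*-\widetilde D-v^*\widetilde K[H^*].
\end{align*}
The last block row differs from the one printed in \cite{leung}.
In particular, the term $-v^*\widetilde K[H^*]$ of $J_v$ is missing there.
Without it, the block annihilates $1_n$ by \eqref{eq:balv} and is not Hurwitz.

\subsection{Control Strategy}\label{sec:control}
The next two theorems are numbered like their counterparts in \cite{leung}.
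The first explains the role of $v_c$; the second does not depend on it.

\begin{theorem}\label{thm:vc}
Suppose that a solution of \eqref{eq:model} has $s,x,r\ge0_n$ and $v\ge v_c1_n$ for all $t\ge T$.
Then $u=\max_i x_i/\phi_i$ satisfies
\[
u(t)\le\frac{u(T)}{1+\rho(B)u(T)(t-T)},\qquad t\ge T .
\]
Thus, under such vaccination, $x=0_n$ is asymptotically stable for the infection subsystem \eqref{eq:x}.
\end{theorem}
\begin{proof}
The function $u$ is locally Lipschitz, and for almost every $t$ we have $\dot u=\dot x_i/\phi_i$ at a maximizing index $i$.
At this index $x_i=\phi_iu\ge u$, so $0\le s_i\le1-v_c-u$.
Also $x\le u\phi$ gives $(Bx)_i\le\rho(B)u\phi_i$. By \eqref{eq:vc},
\[
\dot u\le(1-v_c-u)\rho(B)u-\gamma_{\min}u=-\rho(B)u^2 .
\]
Integration gives the bound.
\end{proof}

\begin{definition}[Critical Case]
The \emph{critical case} is the one in which both $v^*=v_c$ and $\gamma_1=\dots=\gamma_n$.
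\end{definition}

\begin{theorem}\label{thm:main}
Let $v^*\in(0,1)$ be strictly feasible with $v^*\ge v_c$, and let $m=m^*$.
Outside the critical case, $E^*$ is a locally exponentially stable equilibrium of \eqref{eq:model}.
\end{theorem}
\begin{proof}
It suffices to show that the diagonal blocks of \eqref{eq:J} are Hurwitz.
Irreducibility gives $k[A]\gg0_n$ and $k[H^*]\gg0_n$, so the diagonal matrix $J_r$ is Hurwitz.
Off the diagonal, $J_o$, $J_v$, and $J_x$ agree with $A$, $s^*H^*$, and $s^*B$, so they have the form required in Lemma~\ref{lem:mean}.
From \eqref{eq:bal}, $L[A]1_n=0_n$, and the definition of $\phi$,
\begin{subequations}\label{eq:three}
\begin{align}
J_o(1_n-o^*)&=-k[A]\ll0_n,\\
J_v1_n&=-v^*k[H^*]\ll0_n,\label{eq:Jv1}\\
J_x\phi&=\big(s^*\rho(B)I-\widetilde G\big)\phi\le0_n.
\end{align}
\end{subequations}
The last inequality holds because $v^*\ge v_c$ means $s^*\rho(B)\le\gamma_{\min}$.
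Moreover, $J_x\phi=0_n$ only if $s^*\rho(B)=\gamma_i$ for all $i$, which is the critical case.
Lemma~\ref{lem:mean} now applies to all three blocks.
\end{proof}

Note that Theorem~\ref{thm:main} includes the endpoint $v^*=v_c$ as soon as two recovery rates differ.
Its proof does not use $m^*\ge0_n$, which is used in \cite{leung} but is not implied by strict feasibility.

\subsection{The Critical Case}\label{sec:crit}
In \cite{leung}, the endpoint $v^*=v_c$ is handled by a criterion that was established only for $v_i>v_c$.
Even Theorem~\ref{thm:vc} does not fill this gap, because an outbreak can push $v$ below $v_c$.
The answer turns out to depend on the nonlinear terms.

In the critical case, the proof of Theorem~\ref{thm:main} still shows that $J_o$, $J_r$, and $J_v$ are Hurwitz, while $J_x=s^*(B-\rho(B)I)$.
By the Perron--Frobenius theorem, $0$ is therefore an algebraically simple eigenvalue of $J$, and the others have negative real part.
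A null vector $e=(\phi,e^o,e^r,e^v)$ of $J$ is obtained by solving
\begin{equation}\label{eq:null}
\begin{aligned}
J_oe^o&=-A\phi,\qquad J_re^r=-\widetilde G\phi,\\
J_ve^v&=v^*\widetilde K[H^*]\phi-s^*v^*\widetilde K[\Delta H]e^o .
\end{aligned}
\end{equation}
Observe that $e^r\gg0_n$.
Let $\psi\gg0_n$ satisfy $\psi^\top B=\rho(B)\psi^\top$ and $\psi^\top\phi=1$, and define
\begin{equation}\label{eq:kappa}
e^s=-(\phi+e^r+e^v),\qquad
\kappa=\rho(B)\sum_{i=1}^n\psi_i\phi_ie^s_i .
\end{equation}
Up to normalization, $\kappa$ is the bifurcation coefficient of \cite{vdd,ccs} for this model.
Those works use center manifolds.
We use instead Lyapunov's device for a single zero eigenvalue \cite{lyapunov}, which treats both signs with one function.

\begin{theorem}\label{thm:crit}
Let $v^*\in(0,1)$ be strictly feasible and let $m=m^*$.
In the critical case, $E^*$ is locally asymptotically stable if $\kappa<0$ and unstable if $\kappa>0$.
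\end{theorem}
\begin{proof}
Put $z=(x,\,o-o^*,\,r,\,v-v^*1_n)$, $\xi=\psi^\top x$, and $y=z-\xi e$.
Then $y$ lies in the hyperplane $Y=\{\xi=0\}$, which is complementary to $e$.
Since $\psi^\top J_x=0$, the hyperplane is $J$-invariant, and so the restriction of $J$ to $Y$ is Hurwitz.
The same identity and \eqref{eq:x} give
\[
\dot\xi=\sum_{i=1}^n\psi_i(s_i-s^*)(Bx)_i .
\]
This is a quadratic form in $z$ whose value at $e$ is $\kappa$. Hence
\[
\dot\xi=\kappa\xi^2+O(|\xi||y|+|y|^2),\qquad \dot y=Jy+O(|z|^2).
\]
As $\kappa\neq0$, Young's inequality gives $C>0$ with $\kappa\dot\xi\ge\frac12\kappa^2\xi^2-C|y|^2$.
On $Y$, define
\[
Q(y)=(C+1)\int_0^\infty|\exp(tJ)y|^2\,dt .
\]
This quadratic form is positive definite, and its derivative along $\dot y=Jy$ is $-(C+1)|y|^2$.
Therefore $U=Q(y)-\kappa\xi$ satisfies
\[
\dot U\le-\tfrac12\kappa^2\xi^2-|y|^2+O(|z|^3)\le-c|z|^2
\]
on a small closed ball $\mathcal B$ around $z=0$, for some $c>0$.
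Shrink $\mathcal B$ so that the entries of $o,s,v$ lie in $(0,1)$ on it.
Admissible solutions then stay admissible while in $\mathcal B$, since $\dot x_i\ge0$ when $x_i=0$ and $\dot r_i\ge0$ when $r_i=0$.

Suppose that $\kappa<0$.
Admissible states have $\xi\ge0$, so $U$ is positive on them except at $z=0$.
Its small sublevel sets among the admissible states in $\mathcal B$ are thus forward invariant and shrink to $\{0\}$.
On them, $\dot U\le-c|z|^2$ forces $U\to0$.
This proves asymptotic stability.

Suppose that $\kappa>0$.
For small $\varepsilon>0$, the state $z=\varepsilon e$ is admissible, because $\phi,e^r\gg0_n$, and it has $U=-\kappa\varepsilon$.
If its trajectory remained in $\mathcal B$, then $U\le-\kappa\varepsilon$ would keep $|z|$ bounded away from $0$.
Then $U\to-\infty$, which is impossible on $\mathcal B$.
So $E^*$ is unstable.
\end{proof}

\begin{corollary}\label{cor:reg}
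If $B$ has equal row sums, then $E^*$ is locally asymptotically stable under $m=m^*$ for every strictly feasible $v^*\in(0,1)$ with $v^*\ge v_c$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, only the critical case remains. Here $\phi=1_n$.
For $N\in\{J_o,J_v\}$ we have $-N^{-1}=\int_0^\infty\exp(tN)\,dt\ge0$, since $N$ is Hurwitz and non-negative off the diagonal.
Thus $e^o\ge0_n$.
Adding \eqref{eq:Jv1} to the last equation of \eqref{eq:null} gives $J_v(1_n+e^v)\le0_n$, so $1_n+e^v\ge0_n$.
Hence $e^s\le-e^r\ll0_n$ and $\kappa<0$.
\end{proof}

\section{Counterexample}\label{sec:ex}
We now show that $\kappa>0$ can occur under all the hypotheses of \cite[Thm.~2]{leung}.
Every number below is exact.
Take $n=2$ and
\[
B=\begin{bmatrix}4&2\\2&1\end{bmatrix},\quad
A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
P=\begin{bmatrix}0.9&0.1\\0.9&0.1\end{bmatrix}.
\]
The remaining parameters are:
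\begin{itemize}
\item $H_{\min}=29P$ and $\Delta H=2P$;
\item $\gamma_i=2.5$, $\omega_i=235$, and $\delta_i=15$ for $i=1,2$.
\end{itemize}
The layers are strongly connected and $B$ is symmetric.
The imitation rates have the payoff form prescribed in \cite{leung}, with the row stochastic sampling matrix $P$.

We have $\rho(B)=5$, $\phi=(2,1)$, $\psi=\phi/5$, and $v_c=\frac12$.
Choose $v^*=\frac12$.
Then \eqref{eq:design} gives $o^*=(\frac12,\frac12)$ and $m^*=(2,2)$, so the goal is strictly feasible and the input is positive.
Furthermore, $H^*=30P$ and
\[
J_o=A-6I,\quad J_r=-250I,\quad J_v=15P-30I .
\]
The solution of \eqref{eq:null} is
\begin{align*}
e^o&=(0.75,\ 0.75),\qquad e^r=(0.02,\ 0.01),\\
e^v&=(-1.925,\ -1.425).
\end{align*}
Indeed, both sides of its last equation equal $(29.625,\ 14.625)$.
Therefore $e^s=(-0.095,\ 0.415)$, and
\[
\kappa=4(-0.095)+0.415=0.035>0 .
\]
By Theorem~\ref{thm:crit}, $E^*$ is unstable.
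Thus \cite[Thm.~2]{leung} is false as printed, and the exclusion in Theorem~\ref{thm:main} cannot be dropped.

The mechanism is imitation.
Infection concentrates at node~1 and lowers vaccination there, because the infected do not vaccinate.
Node~2 copies node~1, and its susceptible fraction rises enough to feed the outbreak.

Self-loops are not essential.
Replace each $Z\in\{A,B,P\}$ with $\left[\begin{smallmatrix}0&Z\\Z&0\end{smallmatrix}\right]$ and keep the same rates.
This gives a strongly connected four-node system without self-loops, with symmetric transmission and the same $v_c$.
Its states with two identical halves follow the two-node dynamics, so its equilibrium is unstable too.

\section{Conclusion}\label{sec:conc}
For strongly connected layers and a strictly feasible goal $v^*\ge v_c$, we have reduced the stabilization theorem of \cite{leung} to the three identities \eqref{eq:three}, outside the critical case.
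They yield local exponential stability for directed as well as undirected transmission.
In the critical case the original assertion can fail.
There it holds if $\kappa<0$, for instance when $B$ has equal row sums, and fails if $\kappa>0$.
We have not classified the critical systems with $\kappa=0$, which would require higher-order terms.
Estimating the region of attraction of $E^*$ is another natural next step.

\end{document}
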